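# Random Spiking Neural Networks are Stable up to Doubly Exponential Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

Araya, Datres and Kutyniok showed that wide random integrate-and-fire classifiers are stable under small input perturbations. They asked whether the dependence of their bound on the depth $L$ and the latency $T$ is intrinsic. We answer this question. For $L\ge2$, changing a fraction $\nu$ of the bits in each input frame changes the label with probability $O(\nu^{2^{-L}}+\sqrt{\nu\log\log T})$, at every width and every noise level. For static inputs the second term disappears, so the bound is uniform in $T$. Both bounds are attained up to constants. The earlier bound was of order $T^4\nu^{2^{-2L-1}}\log^{3/2}n$, for large width $n$ and $\nu=O(n^{-1/2})$. We deduce that the expected Fourier weight above degree $k$ has order exactly $k^{-2^{-L}}$. We also determine the sensitivity of a single neuron up to logarithms of the latency, and prove a stability bound for leaky networks.

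## 1 Introduction

Spiking neural networks (SNNs) compute by exchanging binary spikes over a number of time steps, called the latency. A discrete-time SNN classifier is therefore a Boolean function, and its robustness can be measured by its noise sensitivity.

Araya et al. (2025) introduced this point of view. They consider a random network without leak, with $L$ layers, width $n$, threshold $\theta$, latency $T$ and $n_L$ classes. Their main theorem concerns two inputs whose frames differ in at most a fraction $\nu=O(n^{-1/2})$ of the coordinates. For $n$ large enough, it bounds the probability of different labels by

$$Cn_LT^4(1+\theta)\,\nu^{2^{-2L-1}}\log^{3/2}n+(L-1)\exp\big(-cn\nu^{2^{1-2L}}\big).\tag{1}$$

They leave open whether the dependence on $T$ and $L$ is intrinsic.

We show that depth and latency play very different roles. Each layer costs exactly one square root of $\nu$. Latency makes individual spikes unstable once $T$ reaches $\nu^{-1/2}$, but has almost no effect on the label of a network with a hidden layer.

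**Contributions.** The first three results concern the model of (1).

- For $L\ge2$ we replace (1) by $C\log(n_L)\big(\nu^{2^{-L}}+\sqrt{\nu\log\log(16T)}\big)$, with no condition on $n$ or $\nu$. For static inputs we remove the second term (Theorem 2). Both terms are optimal (Theorem 4).
- We determine the order of the expected Fourier tail, uniformly in width and latency (Corollaries 1 and 2).
- For one neuron at time $t$, we improve the earlier bound $t^2\sqrt\nu\log n$ to $t\sqrt\nu\log^8(et)$. This is optimal up to the logarithm (Theorems 1 and 4).
- For every leak $\beta<1$ and $L\ge 2$, we prove the bound $C\log(n_L)\,T\nu^{2^{-L}}$ (Theorem 3).

### 1.1 Related works

**Stability of ANNs and SNNs.** The closest work is Araya et al. (2025), whose model and definitions we use. We know of no earlier improvement of (1). For sign networks without a time variable, Jonasson et al. (2023) computed how disagreements pass from one layer to the next, and Jonasson (2026) added random biases. Their recursion already takes a square root per layer, so the exponent $2^{-L}$ is the expected one at $T=1$. Like them, we condition layer by layer. The difficulty here is that a spiking neuron has order $T^2$ decision boundaries even on static inputs (Nguyen et al., 2025), so a union bound over spikes loses powers of $T$.

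**Spectra and firing rates.** The same halving of exponents governs infinitely wide networks with step activations (Bietti & Bach, 2021; Di Lillo et al., 2025). It is well known that integrate-and-fire networks approximate rate networks (Rueckauer et al., 2017; Oh & Lee, 2026), and Moser & Lunglmayr (2023) control spike trains through their partial sums. Rates alone do not determine the label, because with positive probability all output neurons have rate zero.

**Gaussian tools.** The formula for the derivative of a Gaussian measure under dilation, and the use of the Brascamp–Lieb inequality alongside it, appear in De et al. (2022). We apply them to the cells of a decision tree. Our entropy estimate uses a one-dimensional isoperimetric inequality of the type in Lovász & Simonovits (1993). The use of $p$-variation for Gaussian paths and random sums goes back to Jain & Monrad (1983) and Pisier & Xu (1987).

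### 1.2 Notation

We write $d_H$ for the Hamming distance, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector, and we set $\operatorname{sign}(0)=1$. Put
$$\ell_t=\log(et),\qquad\Lambda=\log\log(16T)\ge1,\qquad\phi(\mu)=\min\{1,\max\{0,\mu\}\}.$$
The $p$-variation of a sequence of scalars or vectors with $Z_0=0$ is
$$[Z]_{p,t}=\max_{0\le k_0<\dots<k_m\le t}\Big(\sum_j\|Z_{k_j}-Z_{k_{j-1}}\|^p\Big)^{1/p}\ \ge\ \max_{k\le t}\|Z_k\|.$$
Positive constants $c,C$ may change from line to line. They depend only on $\theta$ and $L$, on $\beta$ when $\beta<1$, and, in the lower bounds, on $n_L$.

## 2 The Discrete-Time LIF Model

We use the signed leaky integrate-and-fire (sLIF) model of Araya et al. (2025).

**Definition 1 (sLIF neuron).** Let $\beta\in[0,1]$, $\theta>0$ and $w\in\mathbb R^n$. On input $x_1,\dots,x_T\in\{-1,1\}^n$, the neuron starts from $u_0=0$, $s_0=-1$ and evolves by
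$$u_t=\beta u_{t-1}+w^\top x_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta).$$
It *fires* at time $t$ if $s_t=1$.

**Definition 2 (sLIF SNN).** Set $s^{(0)}_t=x_t$. For $1\le l\le L$, layer $l$ consists of $n_l$ neurons with input $(s^{(l-1)}_t)_t$ and output $(s^{(l)}_t)_t$. Their weights are the rows of a matrix $W^{(l)}$. The classifier is
$$f(x)=\arg\max_{i\le n_L}\sum_{t\le T}s^{(L)}_{t,i},$$
with ties going to the smallest index.

**Assumptions.** We take $n_0=\dots=n_{L-1}=n$ and $n_L\ge2$. All weights are independent $\mathcal N(0,1/n)$ variables, and $\mathcal F_l$ is the $\sigma$-algebra generated by the first $l$ layers. Unless stated otherwise, $\beta=1$, as in (1). An input is *static* if its frames are all equal. For two inputs put
$$\nu(x,y)=\max_td_H(x_t,y_t)/n.$$
Distinct inputs have $\nu(x,y)\ge1/n$.

**Drives and counts.** Let $X^{(l)}_k=\sum_{j=1}^k\beta^{k-j}s^{(l)}_j$ on input $x$, and let $Y^{(l)}_k$ be the same sum on input $y$. A neuron of layer $l$ with weights $w$ has *drives*
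$$A_k=w^\top X_k^{(l-1)}/\theta,\qquad B_k=w^\top Y_k^{(l-1)}/\theta.$$
Unrolling Definition 1 shows that its number of spikes up to time $k$ on input $x$ is $N_k=N_k(A)$, where $N_0=0$ and
$$N_k=N_{k-1}+\mathbb 1\{A_k\ge1+R_{k-1}\},\qquad R_k=\sum_{j=1}^k\beta^{k-j}(N_j-N_{j-1}).\tag{2}$$
For $\beta=1$ we have $R_k=N_k$, so the $j$-th spike requires a drive of at least $j$.

## 3 Noise sensitivity of Boolean functions

**Noise sensitivity.** For $n_L=2$ and static inputs, regard $f$ as a random function $\{-1,1\}^n\to\{-1,1\}$. Let $x$ be uniform, and obtain $y$ by flipping each bit independently with probability $\nu$. The *expected noise sensitivity* is $\mathbf{ENS}_\nu=\mathbb P_{W,x,y}(f(x)\ne f(y))$.

**Spectral concentration.** Let $\hat f(S)$ be the Fourier–Walsh coefficients of $f$, and put
$$\mathbf{Tail}(k)=\mathbb E_W\sum_{|S|>k}\hat f(S)^2.$$
The spectrum is *$\epsilon$-concentrated up to degree $k$ in expectation* if $\mathbf{Tail}(k)\le\epsilon$. By O'Donnell (2014, Theorem 2.49),
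$$2\,\mathbf{ENS}_\nu=\mathbb E_W\sum_S\big(1-(1-2\nu)^{|S|}\big)\hat f(S)^2.\tag{3}$$

## 4 Noise stability of SNN classifiers

This section states the upper bounds and outlines the arguments. Complete proofs are in Appendix C.

**Single neuron stability.**

**Theorem 1.** *Let $A,B$ be the drives of a neuron on arbitrary inputs $x,y$, and let $\sigma^2=\max_{k\le t}\operatorname{Var}(A_k-B_k)$. Then*
$$\mathbb P\big(N_t(A)\ne N_t(B)\big)\le C\sigma\ell_t^8.$$
*In particular, with $\bar\nu_t=\frac1{nt}\sum_{k\le t}d_H(x_k,y_k)$,*
$$\mathbb P\big(s_t(x)\ne s_t(y)\big)\le Ct\sqrt{\bar\nu_t}\,\ell_t^8.$$

*Proof sketch.* We compare a small shift of the drive with a small dilation. If a bounded function is constant on the cells of a convex partition, the derivative of its Gaussian mean under dilation is controlled by the entropy of the partition. Reading the whole spike train can cost entropy of order $t$. We give a procedure that finds the final count with entropy $O(\ell_t^6)$. ∎

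**Remarks.** For $L=1$, a union bound gives $\mathbb P(f(x)\ne f(y))\le Cn_LT\ell_T^8\sqrt{\nu(x,y)}$. The factor $T$ is necessary by Theorem 4(d).

**Multiple neurons.** Our main result shows that a hidden layer removes this factor.

**Theorem 2.** *Let $n,T\ge1$, let $x,y$ be any inputs, and put $\nu=\nu(x,y)$.*

*(a) If $L\ge2$, then*
$$\mathbb P_W\big(f(x)\ne f(y)\big)\le C\log(n_L)\Big(\nu^{2^{-L}}+\sqrt{\nu\log\log(16T)}\Big).$$

*(b) If $L\ge1$ and $x,y$ are static, then*
$$\mathbb P_W\big(f(x)\ne f(y)\big)\le C\log(n_L)\,\nu^{2^{-L}}.$$

*Proof sketch.* *Step 1: A monotone direction.* Neurons with weights $w$ and $-w$ never fire together, and on average both are idle for a positive fraction of the time. A hidden layer therefore emits more $-1$'s than $+1$'s. Moving an output weight vector in the direction $-\mathbf 1$ raises every $A_k$ at a rate of order $k$.

*Step 2: Readout.* Spike counts are monotone in the drive. Conditioning on all other directions bounds the probability of a label change by $C\log(n_L)\,\mathbb E\max_k|A_k-B_k|/k$, with no union bound over time.

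*Step 3: Two time ranges.* For $k\le1/\nu$, iterating Theorem 1 gives a convergent sum over dyadic times, of order $\nu^{2^{-L}}$. Each later dyadic time contributes a term of order $\sqrt\nu$. There are $O(\log T)$ of these, and their maximum has order $\sqrt{\nu\Lambda}$. For static inputs, $A_k/k$ and $B_k/k$ converge fast enough to avoid this loss. ∎

**Corollary 1.** *For binary classifiers on static inputs, and all $n,T,k\ge1$ and $\nu\in[0,1/2]$,*
$$\mathbf{ENS}_\nu\le C\nu^{2^{-L}},\qquad\mathbf{Tail}(k)\le Ck^{-2^{-L}}.$$

**Remarks.** For three layers, the exponent of $\nu$ improves from $1/128$ in (1) to $1/8$. The spectrum is $\epsilon$-concentrated up to degree $(C/\epsilon)^{2^L}$, independently of $n$ and $T$. The corollary of Araya et al. (2025) applies only to degrees of at least $\sqrt{n\log n}$. Our upper-bound proofs use only a lower bound on $\theta$, so the constants stay bounded as $\theta\to\infty$.

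**Leaky neurons.** When $\beta<1$, the reset term $R_k$ in (2) depends on the spike times as well as on their number. Counts are nevertheless monotone in the drive, so Steps 1 and 2 still apply.

**Theorem 3.** *Let $\beta\in[0,1)$ and $L\ge2$. For all $n,T$ and all inputs,*
$$\mathbb P_W\big(f(x)\ne f(y)\big)\le C\log(n_L)\,T\,\nu(x,y)^{2^{-L}}.$$

## 5 Tightness of the bounds

**Theorem 4.** *Let $0<\nu\le1/2$ and $T\ge1$. There is $n_*=n_*(\theta,L)$ such that the following hold.*

*(a) For all static $x,y$ with $\nu(x,y)=\nu$ and all $t\le T$, a single neuron satisfies $\mathbb P(s_t(x)\ne s_t(y))\ge c\min\{1,t\sqrt\nu\}$.*

*(b) For $n\ge n_*$ and all static $x,y$ with $\nu(x,y)=\nu$, we have $\mathbb P(f(x)\ne f(y))\ge c\nu^{2^{-L}}$.*

*(c) If $L\ge2$ and $n$ is large enough in terms of $\theta,L,T,\nu$, some inputs with $\nu(x,y)\le\nu$ satisfy*
$$\mathbb P(f(x)\ne f(y))\ge c\min\Big\{1,\ \nu^{2^{-L}}+\sqrt{\nu\log\log(16T)}\Big\}.$$

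*(d) If $L=1$ and $\nu n$ is an integer, some inputs with $\nu(x,y)\le\nu$ satisfy $\mathbb P(f(x)\ne f(y))\ge c\min\{1,T\sqrt\nu\}$.*

*Proof sketch.* In (b), we arrange that no output neuron fires on $x$, while one fires at time 1 on $y$. In (c), the input $y$ tries $J$ different perturbations on time blocks of rapidly growing length, with $\log J$ of order $\Lambda$. The most favourable one raises the drift of an output neuron by order $\sqrt{\nu\log J}$. ∎

**Corollary 2.** *In the setting of Corollary 1, for $n\ge C$ and every $T$,*
$$\mathbf{ENS}_\nu\ge c\nu^{2^{-L}}\quad(1/n\le\nu\le1/2),\qquad\mathbf{Tail}(k)\ge ck^{-2^{-L}}\quad(1\le k\le cn).$$

**Remarks.** Fix $L\ge2$ and let $\nu\to0$. The supremum of $\mathbb P(f(x)\ne f(y))$ over all widths and all inputs with $\nu(x,y)\le\nu$ tends to zero if and only if $\nu\Lambda\to0$. The critical latency is thus $\exp\exp(\Theta(1/\nu))$.

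## 6 Conclusion

For integrate-and-fire classifiers with a hidden layer, we have determined the worst-case sensitivity as a function of noise level and latency, up to constants. On static inputs, both the sensitivity and the Fourier tail have the same order at every latency.

**Future directions.**

- We do not know the optimal dependence on $T$ in Theorem 3, or whether Theorem 1 needs any logarithm.
- The monotone direction uses the $\pm1$ encoding. Spikes in $\{0,1\}$ would need a different version of Lemma 4.
- Our constants are not optimized in $L$ or for small $\theta$, and we do not treat trained networks.

## A Known Results in Probability

Unless another source is given, see Ledoux & Talagrand (1991) or Boucheron et al. (2013). All Gaussian vectors below are centred.

**(F1) Seminorms.** If $S$ is a seminorm, $w$ is Gaussian and $\mathbb ES(w)\le1$, then $\mathbb Ee^{cS(w)^2}\le2$. Hence $\|S(w)\|_{L^q}\le C\sqrt q$ for $q\ge1$. If $w=w'+w''$ with independent centred summands, then $\mathbb ES(w')\le\mathbb ES(w)$ by Jensen's inequality.

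**(F2) Maxima.** Let $G_1,\dots,G_t$ be jointly Gaussian with variances at most $\sigma^2$. Then $\|\max_k|G_k|\|_{L^2}\le C\sigma\sqrt{\ell_t}$ and $\operatorname{Var}(\max_kG_k)\le\sigma^2$. If $\operatorname{Var}(G_j-G_k)\ge d^2$ for $j\ne k$, then $\mathbb E\max_kG_k\ge cd\sqrt{\log t}$ (Sudakov).

**(F3) Convex conditioning** (Brascamp & Lieb, 1976). A standard Gaussian vector conditioned on a convex set of positive measure has covariance at most the identity. Each of its linear functionals has log-concave distribution and survival functions.

**(F4) Gaussian correlation** (Royen, 2014). Symmetric convex sets $K,K'$ satisfy $\mathbb P(w\in K\cap K')\ge\mathbb P(w\in K)\,\mathbb P(w\in K')$ for Gaussian $w$.

**(F5) Kolmogorov's criterion.** Suppose a continuous Gaussian process on $[0,1]$ has increments with standard deviation at most $|s-s'|^\alpha$. For $0<\alpha'<\alpha$, its $\alpha'$-Hölder seminorm has mean at most $C(\alpha,\alpha')$.

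**(F6) Binomial maxima.** If $H_k\sim\operatorname{Bin}(n,p_k)$ with $p_k\le p$, then under any dependence
$$\mathbb E\max_{k\le t}H_k\le\log\sum_k\mathbb Ee^{H_k}\le2np+\log t.$$

## B Technical Lemmas

### B.1 Comparing two drives

**Lemma 1.**

*(i) Let $\beta\in[0,1]$. If $B_k\ge A_k$ whenever $A_k\ge1$, then $N_k(A)\le N_k(B)$ for all $k$. In particular, $N_k(\lambda A)$ is nondecreasing in $\lambda\ge0$.*

*(ii) For $\beta=1$ and $p\ge2$, the difference $D_k=N_k(A)-N_k(B)$ satisfies*
$$|D_k|\le1+\max_{j\le k}|A_j-B_j|,\qquad[D]_{p,t}\le[A-B]_{p,t}+2\sqrt t.$$

*(iii) For $\beta=1$ and $A_k=k\mu$, we have $N_k(A)=\lfloor k\phi(\mu)\rfloor$.*

*Proof.* (i) Summation by parts gives $R_k=N_k-(1-\beta)\sum_{j<k}\beta^{k-1-j}N_j$. Suppose the claim holds before time $k$. It can fail at $k$ only if $N_{k-1}(A)=N_{k-1}(B)$ and $A$ fires. In that case $R_{k-1}(B)\le R_{k-1}(A)$ and $B_k\ge A_k$, so $B$ fires too.

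(ii) By (2), $N_k(A)$ is the median of $N_{k-1}(A)$, $\lfloor A_k\rfloor$ and $N_{k-1}(A)+1$. The median is monotone and commutes with translations. Hence $D_k$ lies between $D_{k-1}$ and $E_k=\lfloor A_k\rfloor-\lfloor B_k\rfloor$.

Interpolate $E$ linearly. By induction and the intermediate value theorem, $D_k=E(\tau_k)$ for nondecreasing real times $\tau_k\le k$. Linear interpolation does not increase the $p$-variation of a real sequence. Thus $|D_k|\le\max_{j\le k}|E_j|$ and $[D]_{p,t}\le[E]_{p,t}$. Finally, $|E_k-(A_k-B_k)|<1$, so this rounding error has $p$-variation at most $2t^{1/p}\le2\sqrt t$.

(iii) This follows from (2) by induction. ∎

**Lemma 2.** *Let $Z_0=0,Z_1,\dots,Z_t\in\mathbb R^n$ satisfy $[Z]_{p,t}\le V\sqrt n$ with $p\ge2$, and let $w\sim\mathcal N(0,I_n/n)$. For every $\gamma>0$,*
$$\mathbb E[w^\top Z]_{p+1,t}\le C_pV,\qquad\mathbb P\Big(\max_{k\le t}|w^\top Z_k|\le\gamma V\Big)\ge c_{p,\gamma}>0.$$

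*Proof.* Scale so that $V=1$, and put $r_k=[Z/\sqrt n]_{p,k}^p\in[0,1]$. Then $\|Z_k-Z_j\|/\sqrt n\le|r_k-r_j|^{1/p}$. Place $w^\top Z_k$ at time $r_k$, interpolate linearly, and continue as a constant after $r_t$. The resulting process has increments with standard deviation at most $3|r-r'|^{1/p}$. By (F5), its $\frac1{p+1}$-Hölder seminorm $S$ has mean at most $C_p$. Since $S\ge[w^\top Z]_{p+1,t}$, the first claim follows.

For the second, require that $S\le2C_p$ and that the process be at most $\gamma/2$ in absolute value on a sufficiently fine grid. The size of the grid depends only on $p$ and $\gamma$, and (F4) bounds the probability of the intersection from below. ∎

For $z\in\{-1,1\}^n$, define the *rate network* by
$$\rho^{(0)}(z)=z,\qquad\rho^{(l)}(z)=2\phi\big(W^{(l)}\rho^{(l-1)}(z)/\theta\big)-\mathbf 1,$$
where $\phi$ acts coordinatewise.

**Lemma 3.** *Let $Z^{(l)}_k=X^{(l)}_k-Y^{(l)}_k$. If $y$ is static, we may instead take $Z^{(l)}_k=X^{(l)}_k-k\rho^{(l)}(y)$. Put*
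$$\Gamma_t=\sqrt t+n^{-1/2}\sum_{k\le t}\|x_k-y_k\|.$$
*For $0\le l<L$, $1\le q\le2n$ and any row $w$ of $W^{(l+1)}$,*
$$\big\|n^{-1/2}[Z^{(l)}]_{l+2,t}\big\|_{L^{2n}}\le C\Gamma_t,\qquad\Big\|\max_{k\le t}|w^\top Z_k^{(l)}|\Big\|_{L^q}\le C\sqrt q\,\Gamma_t.$$

*Proof.* Let $V_l=n^{-1/2}[Z^{(l)}]_{l+2,t}$, so that $V_0\le\Gamma_t$. For $l\ge1$, let $w_i$ be the rows of $W^{(l)}$ and put $\xi_i=[w_i^\top Z^{(l-1)}]_{l+2,t}$.

Each coordinate of $X_k^{(l)}$ has the form $2N_k-k$. By Lemma 1(ii), and also (iii) in the static variant, coordinate $i$ of $Z^{(l)}$ has $(l+2)$-variation at most $2\xi_i/\theta+8\sqrt t$. For $p\ge2$, the triangle inequality in $\ell^{p/2}$ bounds the squared $p$-variation of a vector sequence by the sum of those of its coordinates. Hence
$$V_l\le\frac2\theta\Big(\frac1n\sum_i\xi_i^2\Big)^{1/2}+8\sqrt t.$$

Condition on $\mathcal F_{l-1}$. The $\xi_i$ are then independent, and they vanish if $V_{l-1}=0$. Otherwise, by Lemma 2 and (F1), the sum $H=c\sum_i\xi_i^2/V_{l-1}^2$ satisfies $\mathbb Ee^H\le2^n$. Thus $\mathbb EH^n\le n!\,2^n\le(2n)^n$, and
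$$\|V_l\|_{L^{2n}}\le C\|V_{l-1}\|_{L^{2n}}+8\sqrt t.$$
This proves the first bound. The second follows from Lemma 2 and (F1), applied conditionally on $\mathcal F_l$. ∎

### B.2 The monotone direction

In this subsection $\beta\in[0,1]$. Set $b_k=k$ if $\beta=1$, and $b_k=1$ otherwise. Call a sequence $X$ in $\mathbb R^n$ *$\kappa$-aligned* if some unit vector $v$ satisfies $v^\top X_k\ge\kappa b_k\sqrt n$ for all $1\le k\le T$.

**Lemma 4.** *There is $\kappa=\kappa(\theta,\beta)>0$ such that, for every input and $1\le l<L$,*
$$-\mathbf 1^\top X_k^{(l)}\ge\kappa b_kn\quad\text{for all }1\le k\le t,$$
*except with probability at most $C\ell_te^{-cn}$ if $\beta=1$, and at most $te^{-cn}$ if $\beta<1$.*

*Proof.* Condition on $\mathcal F_{l-1}$, so that the neurons of layer $l$ are i.i.d.

If $\beta<1$, then $A_k$ has standard deviation at most $1/(\theta(1-\beta))$, and firing requires $A_k\ge1$. Hence $\mathbb Es_k\le-c$. Hoeffding's inequality at each time gives the claim.

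Let $\beta=1$ and let $1\le a\le k$ be an integer. At most $a-1$ spikes occur at times with $A_j<a$, so
$$N_k(A)+N_k(-A)\le2(a-1)+\#\{j\le k:|A_j|\ge a\}.$$
Put $c_1=\mathbb P(|\mathcal N(0,1)|<\theta)$. The standard deviation of $A_j$ is at most $j/\theta$. Concavity therefore gives $\mathbb P(|A_j|<a)\ge c_1a/j$ for $j\ge a$. Since $A$ and $-A$ have the same law,
$$k-2\,\mathbb EN_k(A)\ge c_1a\sum_{j=a}^k\frac1j-2(a-1).$$
Take $\gamma=\frac12e^{-3/c_1}$ and $a=\lceil\gamma k\rceil$. If $a=1$, the right side is at least $c_1\ge c_1\gamma k$. If $a\ge2$, then $a\le2\gamma k$, the sum is at least $3/c_1$, and the right side is at least $a\ge\gamma k$. In both cases it is at least $c_0k$, where $c_0=c_1\gamma$.

By Hoeffding's inequality, $-\mathbf 1^\top X^{(l)}_k/n\ge c_0k/2$ at any fixed $k$, except with probability $e^{-cn}$. Apply this on a set of $C\ell_t$ times that meets $[k,(1+c_0/4)k]$ for every $k\le t$. The left side changes by at most 1 per step, so the claim holds with $\kappa=c_0/4$. ∎

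**Lemma 5.** *Let $X,Y$ be deterministic $\kappa$-aligned sequences and $w\sim\mathcal N(0,I_n/n)$. Put $A=w^\top X/\theta$, $B=w^\top Y/\theta$ and*
$$\delta=\mathbb E\max_{1\le k\le T}|w^\top(X_k-Y_k)|/b_k.$$
*For all $t\le T$, all integers $m$ and all $R\ge1$,*
$$\mathbb P\big(N_t(B)<m\le N_t(A)\big)\le C_\kappa\delta\big(R^2\,\mathbb P(N_t(A)\ge m)+e^{-cR^2}\big).\tag{4}$$
*An output layer driven by $X$ and $Y$ gives different labels with probability at most $C_\kappa\delta\log n_L$.*

*Proof.* We may assume $1\le m\le t$ and $\delta>0$. Let $v$ be the alignment vector of $X$. Write $w=w^\perp+gv/\sqrt n$, with $g$ standard Gaussian and independent of $w^\perp$. Let $S(w)$ be the maximum in the definition of $\delta$, and put $\xi=S(w^\perp)/\delta$ and $\zeta=\max\{\xi,|g|\}$. By (F1), $S(w)\le4\delta\zeta$ and $\mathbb P(\xi>r)\le2e^{-cr^2}$.

For fixed $w^\perp$, the count $N_t(A)$ is nondecreasing in $g$ by Lemma 1(i). Let $z=z(w^\perp)$ be the infimum of the values of $g$ for which it is at least $m$. Lowering $g$ by $S(w)/\kappa$ brings $A$ below the original $B$ at all times. The event in (4) therefore implies
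$$z\le g\le z+4\delta\zeta/\kappa.$$

The Gaussian density satisfies $\varphi(u)\le(1+R)\,\mathbb P(g\ge u)$ for $u\le R$. Hence the part of the event with $\zeta\le R$ has probability at most $C_\kappa\delta R^2\,\mathbb P(g\ge z)$, and $\mathbb P(g\ge z)=\mathbb P(N_t(A)\ge m)$. The part with $r<\zeta\le r+1$ has probability at most $C_\kappa\delta(r+1)(\mathbb P(\xi>r)+\varphi(r))$. Summing over $r=R,R+1,\dots$ proves (4).

For output neuron $i$, let $U_i$ be the larger and $U_i'$ the smaller of its two final counts. Let $m_i$ be the least count with which it wins against $(U_j)_{j\ne i}$. Then $m_i$ is independent of its weights, and exactly one $i$ has $U_i\ge m_i$. If this $i$ also has $U_i'\ge m_i$, both labels equal $i$. By (4) and its version with $A,B$ exchanged, the labels differ with probability at most
$$\sum_i\mathbb P(U_i'<m_i\le U_i)\le2C_\kappa\delta\big(R^2+n_Le^{-cR^2}\big).$$
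Take $R^2=C\log n_L$. ∎

### B.3 Computing a count with little entropy

A *query* to a sequence $A$ asks whether some $A_k$ lies below, inside or above a window $[r,r+1)$. A *walk* is a series of queries at consecutive times, forwards or backwards, in which $r$ changes by at most 1 per step. A walk ends no later than its first answer "inside".

**Lemma 6.** *Suppose $|A_j-A_{j-1}|\le M$ for all $j\le t$, where $M$ is a positive integer. For each $k\le t$, a deterministic adaptive procedure finds $N_k(A)$ with at most $CM\ell_t^3$ walks.*

*Proof.* *Step 1: A comparison test.* Given an integer $m$, we certify one of the statements $N_k\ge m$ and $N_k\le m$. We move a time $j$ backwards from $k$, and maintain integers $p<q$ such that
$$N_j\ge p\ \Rightarrow\ N_k\ge m,\qquad N_j<q\ \Rightarrow\ N_k\le m.$$
Initially $(p,q)=(m,m+1)$. By (2), the following moves preserve the implications when $j$ decreases by 1:

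- We may always keep $p$. We may lower it by 1 if $A_j\ge p$.
- We may always lower $q$ by 1. We may keep it if $A_j<q$.

Put $d=\lfloor(q-p-1)/2\rfloor$ and walk backwards with the window $[p+d,p+d+1)\subset[p,q)$. On "above", lower both $p$ and $q$. On "below", keep both. On "inside", the increment bound gives $A_{j-i}\in[p,q)$ for $0\le i\le\lfloor d/M\rfloor$. For those steps, lower $p$ and keep $q$ without further queries, and then start a new walk. Stop whenever time 0 is reached.

Each completed round increases $q-p$ by $\lfloor d/M\rfloor+1\ge(q-p)/(2M)$. Since $q-p\le t+1$, there are at most $CM\ell_t$ walks. At time 0 we have $N_0=0$, and either $0\ge p$ or $0<q$. One of the two statements is therefore certified.

*Step 2: An approximate count.* Binary search over $m$ locates any $N_j$ in a set $\{m,m+1\}$, using $CM\ell_t^2$ walks.

*Step 3: The exact count.* Maintain times $a\le b$ for which $N_a$ and $N_k-N_b$ are known, starting from $(a,b)=(0,k)$. While $a<b$, apply Step 2 at time $j=\lfloor(a+b)/2\rfloor$ and walk forwards from $j+1$ to $b$. When it is known that $N_{i-1}\in\{m,m+1\}$, query $A_i$ against $[m+1,m+2)$:

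- "Below" means that there is no spike.
- "Above" means that there is a spike, and we raise $m$ by 1.
- "Inside" means that $N_i=m+1$ exactly.

If "inside" occurs at time $i$, set $a=i$. Otherwise $N_b-N_j$ is known, and we set $b=j$. Either way $b-a$ is at least halved. After $C\ell_t$ rounds $a=b$, and $N_k$ is known. ∎

**Lemma 7.** *Let $A$ be the drive of a neuron on a fixed input. Let $g:\mathbb R^t\to[0,1]$ be such that $g(A)$ can always be evaluated from $C\ell_t$ adaptively chosen counts $N_k(A/a)$, with $k\le t$ and $a\ge1$. Then*
$$\frac{d}{du}\mathbb Eg(e^uA)\le C\ell_t^6\qquad(|u|\le1).$$

*Proof.* Write $(A_1,\dots,A_t)$ as a linear image of $G\sim\mathcal N(0,I_t)$. Differentiating the density of $e^uG$ gives
$$\frac d{du}\mathbb Eg(e^uA)=\mathbb E\big[g(e^uA)(\|G\|^2-t)\big].\tag{5}$$

*Step 1: One convex cell.* Let $P$ be convex with Gaussian measure $\pi_P>0$, and let $m=\mathbb E[G\mid P]$. Jensen's inequality gives
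$$e^{\|m\|^2}\le\mathbb E[e^{m^\top G}\mid P]\le e^{\|m\|^2/2}/\pi_P.$$
Together with (F3), this yields
$$\mathbb E\big[\mathbb 1_P(\|G\|^2-t)\big]\le\pi_P\|m\|^2\le2\pi_P\log(1/\pi_P).\tag{6}$$

*Step 2: The partition.* The increments of $e^uA$ have standard deviation at most $e/\theta$. Choose a positive integer $M\le C\sqrt{\ell_t}$ such that they are all at most $M$ in absolute value with probability at least $1-1/(2t)$. Call this convex event $K$. By Cauchy–Schwarz, $K^c$ contributes at most 1 to (5).

On $K$, Lemma 6 evaluates $g(e^uA)$ with at most $h=CM\ell_t^4$ walks, and so with at most $Q=th$ queries. The sequences of answers partition $K$ into convex cells on which $g(e^uA)$ is constant. By (5) and (6), it suffices to show that this partition has entropy at most $C\ell_t^6$ under $\mathbb P(\cdot\mid K)$.

*Step 3: Its entropy.* Condition on $K$ and on all answers before a given query. Let $p_-,p_0,p_+$ be the probabilities of "below", "inside" and "above". Fix a most likely answer, and call any other answer a *surprise*.

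Suppose the query is not the first of its walk, its window is $[r,r+1)$, and the previous answer was "above". The queried variable is then at least $r-M$. Its survival function is log-concave by (F3). It takes the values $1$, $1-p_-$ and $p_+$ at the points $r-M$, $r$ and $r+1$. Hence
$$p_+\le(1-p_-)^{1+1/M}\le(1-p_-)(1-p_-/M),$$
which means that $p_-(1-p_-)\le Mp_0$. The probability of a surprise is thus at most
$$1-p_-^2-p_0^2-p_+^2\le2p_-(1-p_-)+2p_0\le(2M+2)p_0.$$
The case where the previous answer was "below" is symmetric. Each walk has one first query and at most one answer "inside". The expected number of surprises is therefore at most $(2M+3)h$.

A sequence of answers is determined by the positions and values of its surprises, so at most $(2Q)^s$ sequences have $s$ surprises. The weights $(4Q)^{-s}$ therefore sum to at most 2 over all sequences. By Gibbs' inequality, the entropy is at most
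$$\log2+(2M+3)h\log(4Q)\le C\ell_t^6.\qquad∎$$

## C Proofs of the main results

### C.1 Proof of Theorem 1

*Step 1: A constant shift.* We show that, for $0<\epsilon\le1/2$,
$$\mathbb P\big(N_t(A-\epsilon)\ne N_t(A+\epsilon)\big)\le C\epsilon\ell_t^7.\tag{7}$$
Fix a sign. For $J=1,2,4,\dots$, let $N^J$ count the spikes of a modified neuron whose $j$-th spike requires $A_k\ge j\pm\epsilon\mathbb 1\{j\ge J\}$. Then $N_t^1=N_t(A\mp\epsilon)$, and $N_t^J=N_t(A)$ for $J>t$. It suffices to prove
$$\mathbb P(N_t^J\ne N_t^{2J})\le C\epsilon\ell_t^6.$$

Put $\lambda=e^{2\epsilon/J}\le e$. The $j$-th thresholds of both neurons lie in $[j/\lambda,\lambda j]$. Lowering thresholds cannot decrease counts, by the induction in Lemma 1(i). Thus $N_k^J$ and $N_k^{2J}$ both lie between $N_k(A/\lambda)$ and $N_k(\lambda A)$.

Let $\tau(A)$ be the first $k\le t$ with $N_k(A)\ge2J$, or $t$ if there is none. Define
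$$g_a(A)=N_{\tau(A/a)}(A).$$
Take $a\ge3$ and $\tau=\tau(A/a)$. Either $\tau=t$, or both modified neurons have at least $2J$ spikes at time $\tau$ and use the same thresholds afterwards. If their counts differ at time $t$, they must therefore differ at time $\tau$. Hence
$$\mathbb P(N_t^J\ne N_t^{2J})\le\mathbb E\big[N_\tau(\lambda A)-N_\tau(A/\lambda)\big]=\mathbb Eg_{a\lambda}(\lambda A)-\mathbb Eg_{a/\lambda}(A/\lambda).\tag{8}$$

For $1\le a\le23$ we have $0\le g_a\le CJ$. Indeed, $A_k/a\ge j$ at the time of the $(23j)$-th spike of $A$. Induction on $j$ gives $N_k(A/a)\ge\lfloor N_k(A)/23\rfloor$, and the left side is at most $2J$ at $k=\tau(A/a)$.

Put $a=3e^u$ and average (8) over $u\in[0,1]$. Both $a\lambda$ and $a/\lambda$ stay in $[1,23]$. Split the right side of (8) as
$$\mathbb E\big[g_{a\lambda}(\lambda A)-g_{a\lambda}(A/\lambda)\big]+\mathbb E\big[g_{a\lambda}(A/\lambda)-g_{a/\lambda}(A/\lambda)\big].$$
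Binary search finds $\tau$ from $C\ell_t$ counts, so Lemma 7 bounds the first term by $CJ\ell_t^6\log\lambda$. The second has the form $\psi(u+\log\lambda)-\psi(u-\log\lambda)$ with $0\le\psi\le CJ$, so its average is at most $CJ\log\lambda$. Since $J\log\lambda=2\epsilon$, this proves (7).

*Step 2: A random shift.* Put $R=C\sqrt{\ell_t}$ and $\epsilon=2R\sigma$. The theorem is trivial if $\epsilon=0$ or $\epsilon>1/2$. The counts depend on a drive only through $\max\{0,\lfloor A_k\rfloor\}$, and they do so monotonically. Outside the event in (7), different counts therefore require a time $k$ at which $|A_k-B_k|>\epsilon$ and a positive integer lies between $A_k$ and $B_k$.

Fix $k$. There are independent standard Gaussians $G,G'$ such that $A_k$ is a multiple of $G$ and $|A_k-B_k|\le2\sigma\zeta$, where $\zeta=\max\{|G|,|G'|\}$. We use two facts:

- A centred Gaussian of any variance lies within $h$ of a positive integer with probability at most $Ch$, because its density decreases on $(0,\infty)$.
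- On $\{\zeta>r\}$, the density of $(G,G')$ is at most $2e^{-r^2/4}$ times the density of $\sqrt2(G,G')$.

Splitting according to $r<\zeta\le r+1$, the event at time $k$ has probability at most
$$\sum_{r=R,R+1,\dots}C\sigma(r+1)e^{-r^2/4}\le C\sigma/t.$$
Summing over $k$ and adding (7) proves the first claim.

For the second, the spikes at time $t$ differ only if the counts differ at time $t-1$ or $t$. Moreover,
$$\sigma\le\frac2\theta\sum_{k\le t}\sqrt{d_H(x_k,y_k)/n}\le\frac2\theta\,t\sqrt{\bar\nu_t}.\qquad∎$$

### C.2 Proof of Theorem 2

Assume $x\ne y$, so that $\nu\ge1/n$. If $L=1$ and the inputs are static, the sequences $kx$ and $ky$ are 1-aligned. Lemma 5 then applies with $\delta\le2\sqrt\nu$.

From now on let $L\ge2$. Extend the inputs beyond time $T$ by repeating their last frames. For a row $w$ of $W^{(l)}$, put $\Delta^{(l)}_k=w^\top(X_k^{(l-1)}-Y_k^{(l-1)})$. Applying Lemma 5 conditionally on $\mathcal F_{L-1}$ gives
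$$\mathbb P(f(x)\ne f(y))\le C\log(n_L)\,\mathbb E\max_{k\le T}\frac{|\Delta_k^{(L)}|}k+\mathbb P(\mathcal B).\tag{9}$$
Here $\mathcal B$ is the event that $X^{(L-1)}$ or $Y^{(L-1)}$ is not $\kappa/2$-aligned, with $\kappa$ from Lemma 4. Let $t_*\le2n$ be the least power of two that is at least $1/\nu$.

*Step 1: Early times.* Fix $t$, and put $a_l(t)=\|\max_{k\le t}|\Delta_k^{(l)}|\|_{L^2}$ and $z=t\sqrt\nu$. The triangle inequality gives $a_1(t)\le2z$.

For $l<L$, let $D_{i,k}$ be the difference of the two counts of neuron $i$ in layer $l$. Given $\mathcal F_l$, the variable $\Delta_k^{(l+1)}$ is Gaussian with variance $\frac4n\sum_iD_{i,k}^2$. By (F2) and Lemma 1(ii),
$$a_{l+1}(t)^2\le C\ell_t\Big(a_l(t)^2+\mathbb E\max_{k\le t}\frac1n\#\{i:D_{i,k}\ne0\}\Big).$$
Given $\mathcal F_{l-1}$, each of these cardinalities is binomial. Theorem 1 bounds all their success probabilities by one $\mathcal F_{l-1}$-measurable variable with mean at most $C\ell_t^8a_l(t)$. Using (F6) and $1/n\le\nu$, we get
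$$a_{l+1}(t)^2\le C\ell_t^9\big(a_l(t)^2+a_l(t)+\nu\big).$$
By induction, $a_l(t)\le C\ell_t^C(z+z^{2^{1-l}})$. Since $L\ge2$,
$$a_L(t)/t\le C\ell_t^C\big(\sqrt\nu+t^{-1/2}\nu^{2^{-L}}\big).$$
Summing over powers of two $t\le t_*$ gives
$$\mathbb E\max_{k\le t_*}\frac{|\Delta_k^{(L)}|}k\le C\sqrt\nu\log^C(e/\nu)+C\nu^{2^{-L}}\le C\nu^{2^{-L}}.\tag{10}$$

*Step 2: Late times, general inputs.* We may assume that $\nu\Lambda$ is below a small constant, since otherwise (a) is trivial. Then $\Lambda/n$ is below the same constant. As $\ell_T\le e^\Lambda$, Lemma 4 gives
$$\mathbb P(\mathcal B)\le Ce^{\Lambda-cn}\le C/n\le C\nu.$$
For $t\ge t_*$ we have $\Gamma_t\le3t\sqrt\nu$. Lemma 3 with $q=\Lambda\le2n$ gives
$$\Big\|\frac1t\max_{k\le t}|\Delta_k^{(L)}|\Big\|_{L^\Lambda}\le C\sqrt{\nu\Lambda}.$$
There are at most $2e^\Lambda$ powers of two in $[t_*,2T]$. The maximum over them therefore has mean at most $(2e^\Lambda)^{1/\Lambda}C\sqrt{\nu\Lambda}$. Together with (10),
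$$\mathbb E\max_{k\le T}\frac{|\Delta_k^{(L)}|}k\le C\big(\nu^{2^{-L}}+\sqrt{\nu\Lambda}\big).\tag{11}$$
Substituting into (9) proves (a).

*Step 3: Late times, static inputs.* Apply the static variant of Lemma 3 with both inputs equal to $x$, so that $\Gamma_t=\sqrt t$. Summing over powers of two gives, for $l<L$, $t\ge1$ and a row $w$ of $W^{(l+1)}$,
$$\mathbb E\sup_{k\ge t}\frac{\|X_k^{(l)}/k-\rho^{(l)}(x)\|}{\sqrt n}+\mathbb E\sup_{k\ge t}\big|w^\top\big(X_k^{(l)}/k-\rho^{(l)}(x)\big)\big|\le\frac C{\sqrt t}.\tag{12}$$
The same holds for $y$. Since $\phi$ is 1-Lipschitz,
$$\mathbb E\|\rho^{(l)}(x)-\rho^{(l)}(y)\|^2/n\le4\nu(2/\theta)^{2l}.$$
Taking $t=t_*$ in (12), we obtain $\mathbb E\sup_{k\ge t_*}|\Delta_k^{(L)}|/k\le C\sqrt\nu$.

Lemma 4 gives $\kappa$-alignment up to time $t_*$, except with probability $C\ell_{2n}e^{-cn}\le C\nu$. By (12) and Markov's inequality, except with probability $C\sqrt\nu$, every $X_k^{(L-1)}/k$ with $k\ge t_*$ is within $\kappa\sqrt n/2$ of $X_{t_*}^{(L-1)}/t_*$. The same holds for $Y^{(L-1)}$, so $\mathbb P(\mathcal B)\le C\sqrt\nu$. Now (9) and (10) prove (b). ∎

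### C.3 Proof of Theorem 3

Let $\nu=\nu(x,y)\ge1/n$. Let $\nu_l$ be the maximum over time of the fraction of differing spikes in layer $l$, so that $\nu_0=\nu$. Since $\|X_k^{(l)}-Y_k^{(l)}\|\le2\sqrt{n\nu_l}/(1-\beta)$, (F2) gives
$$\delta_l:=\mathbb E\Big[\max_{k\le T}|w^\top(X_k^{(l)}-Y_k^{(l)})|\ \Big|\ \mathcal F_l\Big]\le C\sqrt{\ell_T\nu_l}.$$
A differing spike at a given time implies one of at most $4T$ events of the form $\{N_t(B)<m\le N_t(A)\}$, possibly with $A,B$ exchanged.

*Step 1: The first layer.* Write $(A,B)$ as a linear image of a standard Gaussian vector $r\omega\in\mathbb R^{2T}$, with radius $r$ independent of the direction $\omega$. Then $\eta:=\max_k|A_k-B_k|$ has the form $r\hat\eta(\omega)$. Let $r_m(\omega)$ be the infimum of the radii at which $N_t(A)\ge m$.

If $\eta<1$, Lemma 1(i) gives $N_t((1-\eta)A)\le N_t(B)$. The event $N_t(B)<m\le N_t(A)$ therefore implies
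$$r_m\le r\le r_m+r^2\hat\eta.$$
This implication is trivial if $\eta\ge1$. The density of $r$ is at most $C\exp(-(r-\sqrt{2T-1})^2/2)$. Splitting the range of $r$ into unit intervals bounds the probability of the event by
$$CT\,\mathbb E\hat\eta\le C\sqrt T\,\mathbb E\eta\le C\sqrt T\delta_0.$$
By (F6), $\mathbb E\nu_1\le CT^{3/2}\sqrt{\ell_T\nu}$.

*Step 2: Later layers.* In a hidden layer, alignment fails with probability at most $2Te^{-cn}\le CT\nu$. By (4) with $R=1$, (F6) and Jensen's inequality,
$$\mathbb E\nu_{l+1}\le CT\sqrt{\ell_T\,\mathbb E\nu_l}+CT\nu\qquad(1\le l\le L-2).$$
Induction gives $\mathbb E\nu_l\le CT^2\ell_T(\nu/T)^{2^{-l}}$ for $1\le l<L$. Lemma 5 then yields
$$\mathbb P(f(x)\ne f(y))\le C\log(n_L)\,T\ell_T(\nu/T)^{2^{-L}}+CT\nu.$$
The claim follows because $\ell_TT^{-2^{-L}}\le C$. ∎

### C.4 Proof of Theorem 4

For static inputs with $\nu(x,y)=\nu\le1/2$, a first-layer neuron has drives $k\mu$ and $k\mu'$. The half-sum and half-difference of $\mu,\mu'$ are independent, with variances $(1-\nu)/\theta^2$ and $\nu/\theta^2$. Hence
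$$(\mu,\mu')\text{ has density at least }c/\sqrt\nu\text{ on }\{|\mu|,|\mu'|\le2,\ |\mu-\mu'|\le2\sqrt\nu\}.\tag{13}$$

**Part (a).** Let $t\ge2$. By Lemma 1(iii), a drift $\mu\in[0,1)$ fires at time $t$ exactly when $\mu\in[j/t,j/(t-1))$ for some $j\ge1$. Put $h=\frac14\min\{\sqrt\nu,1/t\}$. For integers $j,j'\in[t/4,t/2]$, the two spikes differ on the square
$$[j/t,\,j/t+h)\times[j'/t-h,\,j'/t).$$
At least $ct\max\{1,t\sqrt\nu\}$ of these disjoint squares have $|j-j'|\le t\sqrt\nu$, and (13) gives the claim. For $t=1$, use the square with $j=j'=1$.

**Part (b).** We distinguish three types of neuron:

- A *silent* neuron never fires on either input.
- A *late* neuron has $N_1=0$ and $N_k\ge k/3$ for $2\le k\le T$, on both inputs.
- A *split* neuron fires at time 1 on $y$ but not on $x$.

We may extend the static inputs in time, so we take these definitions with a horizon of at least 2. The types are then disjoint.

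In layer 1, the events $\mu,\mu'\le0$, then $\mu,\mu'\in[1/2,1)$, then $\mu<1\le\mu'$ produce the three types. By (13), their probabilities are at least $c$, $c$ and $c\sqrt\nu$.

If $L=1$, require $\mu<1/T\le\mu'$ for neuron 2, and require all other neurons to be silent. This has probability at least $c\sqrt\nu$ and gives $f(x)=1$, $f(y)=2$.

Now let $1\le l<L$ and condition on $\mathcal F_l$. Suppose that layer $l$ has at least $cn$ silent neurons, $cn$ late neurons and $cn\nu^{2^{-l}}$ split neurons. Suppose also that a neuron of layer $l+1$ satisfies
$$\mathbb E\Big[\max_k(|A_k|+|B_k|)/k\ \Big|\ \mathcal F_l\Big]\le C.\tag{14}$$
Let $\theta g_1$ and $\theta g_2$ be the sums of its weights over the silent and the late neurons. Let $A^\perp,B^\perp$ be its drives after these two directions are projected out. With $g=-g_1-g_2$ and $h=2g_2$,
$$A_k=A_k^\perp+kg+h\bar N_k,\qquad B_k=B_k^\perp+kg+h\bar N_k'.$$
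Here $\bar N_k,\bar N_k'$ are the average counts of the late neurons. They vanish at $k=1$ and lie in $[k/3,k]$ afterwards. The pair $(g,h)$ is independent of $(A^\perp,B^\perp)$, and its density is bounded below on each fixed compact set.

The variable $B_1^\perp-A_1^\perp=B_1-A_1$ has standard deviation $s\ge c\nu^{2^{-l-1}}$. By (14) and (F1), there is a constant $C_1$ such that, with probability at least $1/8$,
$$|A_k^\perp|,|B_k^\perp|\le C_1k\ \text{ for all }k,\qquad B_1^\perp-A_1^\perp\ge s.$$
Put $C_2=6(C_1+1)$. On this event:

- If $g\in[-C_1-1,-C_1]$ and $h\in[-1,0]$, the neuron is silent.
- If $g\in[-C_1-1,-C_1]$ and $h\in[C_2,C_2+1]$, then $A_1,B_1\le0$ and $A_k,B_k\ge k$ for $k\ge2$. The neuron is late.
- If $g\in[1-B_1^\perp,1-A_1^\perp)$ and $h\in[-C_2-1,-C_2]$, then $A_1<1\le B_1$ and $A_k<0$ for $k\ge2$. The neuron is split and never fires on $x$.

These three cases have probabilities at least $c$, $c$ and $c\nu^{2^{-l-1}}$.

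By (12) and Markov's inequality, (14) holds in all layers with probability at least $3/4$. The numbers of neurons of each type are conditionally binomial, with means at least $c\sqrt n$ because $\nu\ge1/n$. By Chebyshev's inequality, for $n\ge n_*$ the hypotheses propagate to layer $L-1$ with probability at least $1/2$.

In the output layer, require the third case for neuron 2 and the first case for all others. Then $f(x)=1$ and $f(y)=2$. This has probability at least $c\nu^{2^{-L}}$.

**Part (c).** Part (b) supplies the term $\nu^{2^{-L}}$. It also supplies the other term if $T$ is bounded or $\nu\le\Lambda^{-2}$, since then $\sqrt{\nu\Lambda}\le C\nu^{1/4}$. After decreasing $\nu$ if necessary, we may therefore assume that $T$ is large and
$$\epsilon:=\sqrt{\nu\Lambda}\in[\Lambda^{-1/2},\epsilon_0],$$
where $\epsilon_0$ is a small constant. We prove a lower bound of $c\epsilon$. Below, $o(1)$ refers to $T\to\infty$.

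*Step 1: The inputs.* Let $J=\lfloor\sqrt{\log T}\rfloor$ and $t_j=J^{4j+2}$ for $0\le j\le J$. Then $t_J\le T$, and $\log J$ is of order $\Lambda$. Put $z=\mathbf 1$ and $z^0=-\mathbf 1$. Choose $z^1,\dots,z^J$ such that, as $n\to\infty$,
$$d_H(z^j,z)/n\to\nu/2,\qquad d_H(z^j,z^{j'})/n\to\nu(1-\nu/2)\quad(j\ne j').$$
Independent random flips show that such vectors exist. Both inputs equal $z^0$ up to time $t_0$. Afterwards $x_k=z$, while $y_k=z^j$ for $t_{j-1}<k\le t_j$ and $y_k=z$ for $k>t_J$.

*Step 2: The hidden layers.* For an output weight vector $w$, put
$$\mu=w^\top\rho^{(L-1)}(z)/\theta,\qquad\mu^j=w^\top\rho^{(L-1)}(z^j)/\theta.$$
By the law of large numbers, applied layer by layer, the normalized Gram matrix of the rate vectors converges in probability as $n\to\infty$. Its limiting diagonal entries are equal and lie in $[1/2,1]$.

Each layer changes the limiting distances by a factor in $[c,C]$. The upper bound holds because $\phi$ is Lipschitz. For the lower bound, let $G,G'$ be jointly Gaussian with equal variances. Integration by parts gives
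$$\mathbb E[(\phi(G)-\phi(G'))(G-G')]=\mathbb P(0<G<1)\,\mathbb E(G-G')^2,$$
and Cauchy–Schwarz applies.

Define three seminorms of $w$:
$$S_1=\max_{k\le t_0^2}\frac{|A_k-k\mu|}{t_0},\qquad S_3=\max_{k\le T}\frac{|A_k-B_k|}k,$$
$$S_2=\max_{t_0^2\le k\le T}\frac{|A_k-k\mu|}k+\max_{0\le j\le J}\max_{k\le t_j}\frac{|B_k-k\mu^j|}{t_j}.$$
Comparing $x$ with the static input $z$ in Lemma 3 gives $\Gamma_t\le\sqrt t+2t_0$. Comparing $y$ with $z^j$ gives $\Gamma_{t_j}/t_j\le3J^{-3}$ for $j\ge1$, and $\Gamma_{t_0}/t_0=1/J$ for $j=0$. Summing over dyadic times and over $j$ yields $\mathbb ES_2\le C/J$.

By these estimates, (11) and Markov's inequality, for large $n$ the hidden layers have the following properties with probability at least $1/2$. Expectations and variances are now over $w$ alone.

1. The sequence $X_k^{(L-1)}-k\rho^{(L-1)}(z)$ has $(L+1)$-variation at most $Ct_0\sqrt n$ up to time $t_0^2$.
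2. $\mathbb ES_2\le C/J$ and $\mathbb ES_3\le C\epsilon_0+o(1)$.
3. $\operatorname{Var}\mu\in[c,C]$. The variances of $\mu^j-\mu$ and $\mu^j-\mu^{j'}$ lie in $[c\nu,C\nu]$ for distinct $j,j'\ge1$.
4. $\mathbb P(\mu^0\ge1,\ \mu\le-1)\ge c$.

Property 4 holds because, in the limit, $\mu^0-\mu$ has variance at least $c$ and is independent of $\mu^0+\mu$. Fix hidden layers with these properties.

*Step 3: The competitors.* For $\epsilon_0$ small and $T$ large, the event $\{\mu^0\ge1,\ \mu\le-1,\ S_2+S_3\le1/4\}$ has probability at least $c$. On it, Lemma 1(ii)–(iii) gives $N_{t_0}(A)=N_{t_0}(B)\ge\frac34t_0-1$. Also $B_k<0$ for $k\ge t_0^2$. Hence
$$N_T(A)>t_0/4,\qquad N_T(B)\le t_0^2.\tag{15}$$

*Step 4: The new winner.* Write $w=w^\perp+\mu v$, where $v=\theta\rho/\|\rho\|^2$ and $\rho=\rho^{(L-1)}(z)$. Then $w^\perp$ is independent of $\mu$. By (F1) and Lemma 2,
$$S_1(v)\le C,\qquad S_2(v)\le C/J,\qquad|\mu^j(v)-1|\le C\sqrt\nu\quad(j\ge1).$$
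By Sudakov's inequality in (F2),
$$\mathbb E\max_{j\ge1}\mu^j(w^\perp)\ge\mathbb E\max_{j\ge1}(\mu^j-\mu)-C\sqrt\nu\ge c\epsilon.$$
The variance of this maximum is at most $C\nu=o(\epsilon^2)$. Let $\eta$ be a sufficiently small constant multiple of $\epsilon$. Then, with probability $1-o(1)$,
$$\max_{j\ge1}\mu^j(w^\perp)\ge6\eta,\qquad S_2(w^\perp)\le\eta/2.$$
Lemma 2, applied to the projection of the sequence in property 1, gives $\mathbb P(S_1(w^\perp)\le1/8)\ge c$. Independently, $\mu\in[-2\eta,-\eta]$ with probability at least $c\epsilon$.

All these events thus hold together with probability at least $c\epsilon$. They imply $S_1(w)\le1/4$, $S_2(w)\le\eta$, and $\mu^j(w)\ge3\eta$ for some $j\ge1$. Hence $A_k\le t_0/4$ for all $k$, while Lemma 1 gives $N_{t_j}(B)\ge2\eta t_j-2$. Since $t_j\ge J^6$ and $\eta J^2\to\infty$,
$$N_T(A)\le t_0/4,\qquad N_T(B)>t_0^2.\tag{16}$$
Require (16) for output neuron 2 and (15) for all others. Then $f(x)\ne2=f(y)$, with probability at least $c\epsilon$.

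**Part (d).** For $T\le2$, use the case $L=1$ of (b), whose proof needs no condition on $n$. For $T\ge3$, let $x_k=(-1)^{k+1}\mathbf 1$. Let $y_k$ equal 1 on a fixed set of $\nu n$ coordinates and equal $x_k$ elsewhere. Then
$$A_k=(G+G')\mathbb 1\{k\text{ odd}\},\qquad B_k=G\,\mathbb 1\{k\text{ odd}\}+kG',$$
where $G,G'$ are independent Gaussians with variances $(1-\nu)/\theta^2$ and $\nu/\theta^2$.

A neuron is silent if $G,G'\le0$. Let $T'$ be the largest odd integer at most $T$. The event
$$G'\in[\sqrt\nu,2\sqrt\nu],\qquad1-T'G'\le G<1-G'$$
has probability at least $c\min\{1,T\sqrt\nu\}$. On it, the neuron fires on $y$ and never on $x$. Require this for neuron 2, and require all other neurons to be silent. ∎

### C.5 Proofs of Corollaries 1 and 2

Put $\alpha=2^{-L}$, and let $H\sim\operatorname{Bin}(n,\nu)$ be the number of flipped bits. Theorem 2(b) and Jensen's inequality give
$$\mathbf{ENS}_\nu\le C\,\mathbb E(H/n)^\alpha\le C\nu^\alpha.$$
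As in O'Donnell (2014, Proposition 3.3), (3) implies $\mathbf{Tail}(k)\le4\,\mathbf{ENS}_{1/(2k)}$. This proves Corollary 1.

For $1/n\le\nu\le1/4$, the Paley–Zygmund inequality gives $\mathbb P(H\ge\nu n/2)\ge1/8$, while $\mathbb P(H>n/2)\le e^{-n/8}$. Theorem 4(b) therefore gives $\mathbf{ENS}_\nu\ge c\nu^\alpha$ for $n\ge C$. By (3), $\mathbf{ENS}_\nu$ is nondecreasing on $[0,1/2]$, which extends the bound to $\nu\le1/2$.

Finally, use $1-(1-2\nu)^{|S|}\le2\nu|S|$ for $|S|\le k$ in (3). By Corollary 1,
$$2\,\mathbf{ENS}_\nu\le2\nu\sum_{j=0}^{k-1}\mathbf{Tail}(j)+\mathbf{Tail}(k)\le C\nu k^{1-\alpha}+\mathbf{Tail}(k).$$
Take $\nu=\gamma/k$ with $k\le\gamma n$. Then $\mathbf{Tail}(k)\ge(c\gamma^\alpha-C\gamma)k^{-\alpha}$, and the coefficient is positive for a small constant $\gamma$. ∎
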